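# Two Margins or a Logarithmic Rate: Monotone, Equivariant, Sign-Stable Summaries of a Continuous Dose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2026a) summarizes each cohort-time comparison in a continuous-dose difference-in-differences design by a level margin and a response index. We ask whether another summary could do as well. We consider all functionals, linear or not, of a Lipschitz effect curve and a dose density with power-type tails on a bounded interval. We require a functional to be monotone in the slope of the curve, to transform like a regression slope under affine recoding, and to keep its sign under small classical measurement error in the dose. Risk is the worst case over bounded outcomes, bounded slopes, and doses on $[0,1]$ with variance bounded below, with no effect at dose zero. Only four such functionals can be estimated faster than $1/\log n$: the response index, the level margin per unit of mean dose, and the maximum and minimum of the two. With as many controls as treated units, these four have root-$n$ risk. For every $\kappa\in(0,1)$ we construct a weighted average derivative that meets the three requirements and has minimax rate $(\log n)^{-\kappa}$, so the exponent in the lower bound is sharp. Without controls, only the response index remains.

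## 1 Introduction

In difference-in-differences (DiD) with a continuous dose, the effect of treatment on a cohort is a curve, while applied work usually reports a number. Yu (2026a) proposes two numbers for each cohort-time comparison. The level margin compares the cohort with units not yet treated. The response index is the OLS slope on dose inside the cohort. Both have root-$n$ estimators that need no smoothing. The cost, as that paper notes, is that the response index averages the slope of the curve with fixed weights. This paper bounds how far that choice can be improved.

The two margins share three properties once the level margin is expressed per unit of dose. Each rises when the effect curve becomes steeper everywhere. Each transforms like a slope when the origin or units of the dose change. Each keeps its sign when independent, mean-zero error is added to the dose. The last two properties matter when the dose is a constructed score, as is the geological score in Yu's application. We take the three properties as requirements on an arbitrary summary of the curve. We do not assume that the summary is linear in the outcome or continuous in the dose distribution.

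Our main result is a dichotomy. It concerns Lipschitz curves and dose densities with power-type tails. Risk is uniform over bounded outcomes, bounded slopes, and doses on $[0,1]$ with variance bounded below, with zero effect at dose zero. A summary with the three properties either is one of the two margins, their maximum, or their minimum, or has minimax risk at least $c/\log n$. No intermediate polynomial rate occurs. If the summary changes sign with the outcome, the two margins are the only exceptions. The bound holds even with a known dose distribution, noiseless outcomes, and any number of controls.

We then construct a continuum of summaries that have all three properties and run from the level margin to the response index. Their minimax rates in the same model are $(\log n)^{-\kappa}$ for $0<\kappa<1$. We also identify one place where Yu's proposal can be improved. Averaging response indices with cohort shares loses sign stability under cohort-specific errors. Among weights that multiply the shares by a shift-invariant function of the dose distribution, only variance weighting restores it.

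The paper builds on the derivative representation of OLS in Yitzhaki (1996), its use in DiD by Callaway, Goodman-Bacon, and Sant'Anna (2026), and its extension to proxy regressors by Kolesár and Plagborg-Møller (2025). The closest optimality results for OLS weights are those of Hines, Diaz-Ordaz, and Vansteelandt (2026), Yu (2026a, Proposition 2), and Yu (2026b). They minimize a variance among linear estimands with square-integrable representers. Our requirements are different. Under them we obtain a separation in rates, cover nonlinear estimands, and recover the level margin together with the response index.

Other work supplies ideas that we use. Pomatto, Strack, and Tamuz (2020) show that independent noise can turn a ranking by means into stochastic dominance. Mu, Pomatto, Strack, and Tamuz (2024) use such noise to characterize monotone additive statistics. Our construction is a quantitative analogue for regression curves: noise turns a positive covariance into an increasing curve outside an exponentially rare event. Hwang and Stefanski (1994) study when measurement error preserves monotonicity of a regression. Chen and Roth (2024) derive an impossibility result for treatment effects from unit invariance. Logarithmic rates also arise in deconvolution (Fan and Truong, 1993), but our estimators observe the dose exactly. Measurement error enters only as a requirement on the estimand.

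Section 2 defines the margins and the risk, and Section 3 states the requirements. Section 4 gives the lower bound and shows that its exponent is sharp. Section 5 treats aggregation across cohorts, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup

This section describes a cohort-time comparison by a dose distribution and an effect curve.

### 2.1 Profiles and summaries

Fix one comparison. Let $Y$ be the outcome change, $T$ the indicator of the treated cohort, and $D$ the dose. Treated units have $Y=U+\tau(D)$ and controls have $Y=U$, where $U$ is the untreated change. Let $F$ be the treated dose distribution, with mean $\mu_F$ and variance $V_F$, and let $q(d)=\mathbb E[\tau(D)\mid D=d,T=1]$. Yu's level and response parallel trends conditions together give
$$
\mathbb E[Y\mid D,T=1]=u+q(D),\qquad \mathbb E[Y\mid T=0]=u \tag{1}
$$
for a constant $u$. We maintain (1) throughout.

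Call a distribution *regular* if it has support $[a,b]$ with $a<b$ and a density satisfying
$$
c\,(d-a)^k(b-d)^l\le f(d)\le C\,(d-a)^k(b-d)^l,\qquad a<d<b,
$$
for some $k,l\ge0$ and $0<c\le C<\infty$. Examples are densities bounded above and away from zero, and the Beta design in Yu's simulations. The class is closed under affine maps and convolution.

A *profile* is a pair $P=(F,q)$ with $F$ regular and $q$ Lipschitz on its support. Let $\mathcal P$ be the set of profiles. A *summary* is any map $\Phi:\mathcal P\to\mathbb R$.

### 2.2 The two margins

For a profile with support $[a,b]$, define
$$
A(P)=\operatorname{Cov}\{D,q(D)\},\qquad B(P)=\mathbb E[q(D)]-q(a),
$$
$$
\theta(P)=\frac{A(P)}{V_F},\qquad \Lambda(P)=\frac{B(P)}{\mu_F-a}.
$$
The summary $\theta$ is the response index. When $a=0$ and $q(0)=0$, $B$ is the level margin and $\Lambda$ is the level margin per unit of mean dose. These are the two components of the mixture in Yu (2026a, Theorem 3). Both are averages of $q'$ with nonnegative weights, proportional to $\operatorname{Cov}(D,\mathbf 1\{D>d\})$ and $\Pr(D>d)$, respectively.

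### 2.3 Sampling and risk

Fix $v\in(0,1/300]$. The model $\mathcal M$ contains the populations that satisfy (1) with $F$ regular and
$$
\operatorname{supp}F=[0,1],\qquad V_F\ge v,\qquad q(0)=0,\qquad |q'|\le1,\qquad |Y|\le2 .
$$
The constants in the definition of regularity may vary over $\mathcal M$. We observe independent i.i.d. samples of $n$ treated units and $n_0\ge0$ controls. The minimax risk is
$$
R_{n,n_0}(\Phi)=\inf_{\widehat\Phi}\ \sup_{\mathcal M}\ \mathbb E\,\bigl|\widehat\Phi-\Phi(F,q)\bigr| .
$$
Uniformity over $F$ expresses the property that Yu emphasizes, namely that estimation should not depend on the behavior of the dose density.

## 3 Requirements on a summary

This section states the three requirements and discusses their scope.

### 3.1 Assumptions

**Assumption 1 (Monotonicity).** If $q_1-q_2$ is nondecreasing, then $\Phi(F,q_1)\ge\Phi(F,q_2)$.

For a weighted average derivative, this says that the weights are nonnegative.

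**Assumption 2 (Equivariance).** Let $\beta,\gamma>0$ and $\alpha,c,c'\in\mathbb R$. If $P'$ is the profile with dose $\alpha+\beta D$ and effect $\gamma q(D)+cD+c'$, then $\Phi(P')=\{\gamma\Phi(P)+c\}/\beta$.

Assumption 2 implies that a linear curve is summarized by its slope. The first two assumptions hold for the average derivative $\mathbb E[q'(D)]$, for the slope between the groups above and below the median dose, and for nonlinear summaries such as the median of $q'(D)$.

An *error* is a regular distribution $G$ with mean zero. Let $Z\sim G$ be independent of $D$, and define
$$
P*G=(F*G,\,q_G),\qquad q_G(s)=\mathbb E[q(D)\mid D+Z=s].
$$
This is what the researcher sees when the recorded dose is $D+Z$. The error is *admissible* for $P$ if $q_G$ has a Lipschitz version, so that $P*G\in\mathcal P$.

**Assumption 3 (Sign stability).** There is $\eta>0$ such that $\Phi(P)\,\Phi(P*G)>0$ whenever $\Phi(P)\ne0$, $G$ is admissible for $P$, and $V_G\le\eta V_F$.

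The assumption allows any amount of attenuation, and $\eta$ may be arbitrarily small. An error leaves the covariance, the mean effect, and the value of the curve at the lowest dose unchanged. Hence
$$
A(P*G)=A(P),\qquad B(P*G)=B(P). \tag{2}
$$
It follows that $\theta$, $\Lambda$, $\max\{\theta,\Lambda\}$, and $\min\{\theta,\Lambda\}$ satisfy Assumptions 1–3.

### 3.2 Scope of the assumptions

**Lemma 1 (Small errors suffice).** *Under Assumption 3, $\Phi(P)\,\Phi(P*G)\ge0$ for every profile $P$ and every admissible error $G$, whatever its variance.*

**Example 1.** Let $D$ and $Z$ be uniform on $[-1,1]$ and let $q(d)=6d^3-5d$. The error moves $\theta$ from $-7/5$ to $-7/10$ and $\Lambda$ from $1$ to $1/2$. It moves the average derivative from $1$ to $-1/2$. By Lemma 1, the average derivative violates Assumption 3 for every $\eta$.

**Remark 1 (Relaxing the assumptions).** Further root-$n$ summaries appear if Assumption 2 or 3 is weakened. The average $(\theta+\Lambda)/2$ satisfies Assumptions 1 and 2. The OLS slope after reweighting by $e^{-D}$ fails only equivariance to the units of the dose. For fixed $\rho\in(0,1)$, the summary
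$$
\frac{A+\rho|\mu_F|B}{V_F+\rho|\mu_F|(\mu_F-a)}
$$
fails only invariance to the origin of the dose. On $\mathcal M$ it equals the cellwise OLS coefficient with untreated share $\rho$.

Origin invariance can be traded for robustness to a miscalibrated score. Theorem 1 below remains true with $\alpha=0$ in Assumption 2 if Assumption 3 also covers uncentered errors with $\mathbb E[Z^2]\le\eta V_F$. The proof of Lemma 1 is unchanged, and the shifts of the dose in Lemma 2 are absorbed into the error.

## 4 Why only two margins

This section states the lower bound, explains its source, and shows that its exponent is sharp.

### 4.1 The lower bound

**Theorem 1 (Two margins or a logarithmic rate).** *Suppose $\Phi$ satisfies Assumptions 1–3. Exactly one of the following holds.*

*(i) $\Phi$ equals one of $\theta$, $\Lambda$, $\max\{\theta,\Lambda\}$, and $\min\{\theta,\Lambda\}$ on all of $\mathcal P$. Then $R_{n,n_0}(\Phi)\le Cn^{-1/2}$ for $n_0\ge n$, where $C$ depends only on $v$.*

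*(ii) There is $c>0$, depending on $\Phi$, such that for all large $n$ and every $n_0$,*
$$
R_{n,n_0}(\Phi)\ge\frac{c}{\log n}. \tag{3}
$$
*The bound (3) remains valid if the estimator is told $F$ and every unit has $U=0$ and $\tau(d)=q(d)$.*

The populations behind (3) therefore satisfy both parallel trends conditions and have no selection on gains. The difficulty is not one of identification.

**Corollary 1 (Odd summaries).** *Suppose $\Phi$ satisfies Assumptions 1–3 and $\Phi(F,-q)=-\Phi(F,q)$. Then $\Phi=\theta$, or $\Phi=\Lambda$, or (3) holds.*

The extra condition holds for every weighted average derivative whose weights depend only on $F$. Within that class, and under Assumptions 1–3, Yu's two margins are the only ones with a polynomial rate.

**Corollary 2 (No controls).** *Suppose $\Phi$ satisfies Assumptions 1–3 and $n_0=0$. If $\Phi=\theta$, the risk is $O(n^{-1/2})$. Otherwise it is at least $c/\log n$ for some $c>0$ and all large $n$.*

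Part of the conclusion survives if we ask only that a monotone curve receive the right sign.

**Proposition 1 (Bracketing).** *Suppose $\Phi$ satisfies Assumptions 2 and 3, is nonnegative for nondecreasing $q$, and is nonpositive for nonincreasing $q$. Then either $\min\{\theta,\Lambda\}\le\Phi\le\max\{\theta,\Lambda\}$ on all of $\mathcal P$, or (3) holds.*

Yu shows that one regression coefficient lies between the two margins. Proposition 1 shows that every summary in this class with a polynomial rate must lie there.

### 4.2 The source of the bound

Suppose one profile has a larger covariance $A$ and a larger level effect $B$ than another. The next lemma adds errors that give both profiles the same dose distribution and make the first curve steeper than the second outside a rare event.

**Lemma 2 (Ordering by noise).** *Let $P_0,P_1\in\mathcal P$ satisfy $A(P_0)>A(P_1)$ and $B(P_0)>B(P_1)$. There are $c,K>0$ such that, for every large $L$, there exist a regular $F_L$ with support $[0,1]$ and variance at least $1/300$, an interval $J$, and $K$-Lipschitz functions $r_0,r_1,\bar r$ vanishing at zero, with the following properties.*

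*(i) $(F_L,r_j)$ is obtained from $P_j$ by adding a constant to the curve, making increasing affine changes of the dose, and adding an admissible error.*

*(ii) $F_L(J)\ge1-2e^{-cL}$, and $r_0=r_1+\bar r$ on $J$.*

*(iii) $\bar r'\ge c/L$ almost everywhere on $[0,1]$.*

If $\Phi(P_0)<0<\Phi(P_1)$, sign stability makes the summary of $r_0$ nonpositive, while monotonicity makes the summary of $r_1+\bar r$ at least $c/L$. With $L$ of order $\log n$, a sample cannot distinguish these two curves. A summary with a faster rate must therefore respect the ordering by $(A,B)$. Changes of units rescale $A$ and $B$ separately, so only their signs can matter. This leaves four possibilities.

The distributions $F_L$ change with $n$ and have thin tails. Theorem 1 does not exclude polynomial rates at a fixed dose distribution or under a lower bound on the density.

### 4.3 A continuum between the margins

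Yu (2026a, Proposition 3) interprets $\theta$ through an infinitesimal exponential tilt of the dose distribution. Let a subscript $-t$ denote moments after reweighting by $e^{-tD}$. For $0\le\kappa<1$, define
$$
\Phi_\kappa(F,q)=\frac{\int_0^\infty \operatorname{Cov}_{-t}\{D,q(D)\}\,t^{-\kappa}\,\mathrm dt}{\int_0^\infty \operatorname{Var}_{-t}(D)\,t^{-\kappa}\,\mathrm dt}. \tag{4}
$$
Independent error cancels from tilted means, as it does from the ratios of Fourier transforms in Schennach (2004). The power weight removes the dependence on units.

**Theorem 2 (Sharpness of the exponent).** *Each $\Phi_\kappa$ is a weighted average of $q'$ with nonnegative weights that depend only on $F$, and it satisfies Assumptions 1–3. Moreover, $\Phi_0=\Lambda$, and $\Phi_\kappa(P)\to\theta(P)$ as $\kappa\uparrow1$. For each $\kappa\in(0,1)$ there are $0<c\le C<\infty$ such that, for all large $n$ and every $n_0$,*
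$$
c\,(\log n)^{-\kappa}\le R_{n,n_0}(\Phi_\kappa)\le C\,(\log n)^{-\kappa}.
$$

The three requirements alone therefore allow many summaries. The two margins are the endpoints of this family, and every interior member has a logarithmic rate. Since $\kappa$ can be arbitrarily close to one, $\log n$ in (3) cannot be replaced by any smaller power of $\log n$.

## 5 Event-time aggregates

Yu's simulations and application average response indices across cohorts with cohort shares. Errors attenuate different cohorts by different factors, so this average can change sign even though none of its components does.

Consider finitely many cohorts with shares $p_g>0$ and profiles $P_g=(F_g,q_g)$. Let $h$ be a positive function on regular distributions that is invariant to shifts, and define
$$
\Theta_h=\frac{\sum_g p_g\,h(F_g)\,\theta(P_g)}{\sum_g p_g\,h(F_g)}.
$$
Cohort-share weighting is the case $h\equiv1$. Because $\theta$ is a ratio of covariances, $\Theta_h$ is defined after any errors, admissible or not.

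**Proposition 2 (Sign-stable aggregation).** *Fix $\eta>0$. Let each cohort receive either no error or an error with variance at most $\eta V_{F_g}$. Such errors never reverse the sign of $\Theta_h$, for any shares and profiles, if and only if $h(F)$ is proportional to $V_F$.*

The sign-stable aggregate is the slope from one regression on the treated units with cohort intercepts. It changes the target by giving more weight to cohorts with dispersed doses. The cohort-share average of the level effects $B(P_g)$ needs no such change, by (2).

## 6 Conclusion

Yu recommends reporting a level margin and a response index. For summaries that are monotone, equivariant, and sign stable, and for risk that is uniform over $\mathcal M$, this recommendation cannot be extended. The two margins determine every such summary that can be estimated faster than $1/\log n$. A researcher who wants other weights must restrict the dose distribution, accept a logarithmic rate, or give up one of the three properties.

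We have not determined whether any summary attains the rate $1/\log n$ exactly. We also do not treat discrete doses or covariate adjustment.

## References

Callaway, B., A. Goodman-Bacon, and P. H. C. Sant'Anna (2026): "Difference-in-Differences with a Continuous Treatment," arXiv:2107.02637.

Chen, J. and J. Roth (2024): "Logs with Zeros? Some Problems and Solutions," *Quarterly Journal of Economics*, 139, 891–936.

Fan, J. and Y. K. Truong (1993): "Nonparametric Regression with Errors in Variables," *Annals of Statistics*, 21, 1900–1925.

Hines, O. J., K. Diaz-Ordaz, and S. Vansteelandt (2026): "Parameterising the Effect of a Continuous Treatment Using Average Derivative Effects," arXiv:2109.13124.

Hwang, G. T. and L. A. Stefanski (1994): "Monotonicity of Regression Functions in Structural Measurement Error Models," *Statistics and Probability Letters*, 20, 113–116.

Kolesár, M. and M. Plagborg-Møller (2025): "Dynamic Causal Effects in a Nonlinear World: The Good, the Bad, and the Ugly," arXiv:2411.10415.

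Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024): "Monotone Additive Statistics," *Econometrica*, 92, 995–1031.

Pomatto, L., P. Strack, and O. Tamuz (2020): "Stochastic Dominance under Independent Noise," *Journal of Political Economy*, 128, 1877–1900.

Schennach, S. M. (2004): "Estimation of Nonlinear Models with Measurement Error," *Econometrica*, 72, 33–75.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.

Yitzhaki, S. (1996): "On Using Linear Regressions in Welfare Economics," *Journal of Business and Economic Statistics*, 14, 478–486.

Yu, F. (2026a): "Two Margins in Difference-in-Differences with a Continuous Treatment," arXiv:2609.09488.

Yu, F. (2026b): "Identification and Estimation of Optimal Continuous Treatment Effects," arXiv:2609.19031.

## Appendix A Proofs for the lower bound

### A.1 Preliminaries

The convolution of two regular densities is continuous and positive in the interior of its support. A Beta integral shows that it has exponents $k+k'+1$ and $l+l'+1$ at the endpoints. It is therefore regular.

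We use Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) in the following form. Suppose two populations in $\mathcal M$ have summaries $\phi_0$ and $\phi_1$, and their samples can be coupled to coincide with probability at least $p$. The triangle inequality on that event gives
$$
R_{n,n_0}(\Phi)\ge p\,|\phi_1-\phi_0|/2. \tag{A.1}
$$

For upper bounds, suppose $|N|\le M$ and $M\ge m>0$. Then
$$
\left|\frac{\widehat N}{\max\{\widehat M,m\}}-\frac NM\right|\le\frac{|\widehat N-N|+|\widehat M-M|}{m}. \tag{A.2}
$$

*Proof of Lemma 1.* We first show that a uniform error on $[-\delta,\delta]$ is admissible for every profile. Let $I_s=[s-\delta,s+\delta]\cap[a,b]$. Then $q_G(s)=\int_{I_s}qf\big/\int_{I_s}f$, which is locally absolutely continuous in the interior of the new support. Differentiating gives, almost everywhere,
$$
|q_G'(s)|\le2\operatorname{Lip}(q)\,\frac{|I_s|\sup_{I_s}f}{\int_{I_s}f}.
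$$
On the middle third of $I_s$, each of $d-a$ and $b-d$ is at least one third of its maximum over $I_s$. The ratio is thus at most $3^{1+k+l}C/c$, and $q_G$ is Lipschitz.

Now let $G$ be admissible for $P$, and suppose $\Phi(P)$ and $\Phi(P*G)$ are both nonzero. Take a uniform error with variance at most $\eta V_F$. Let $H$ be its $m$-fold convolution, with $m$ so large that $V_G\le\eta V_{F*H}$.

Adding the $m$ uniform errors one at a time, Assumption 3 shows that $\Phi(P*H)$ has the sign of $\Phi(P)$. In the same way, $\Phi((P*G)*H)$ has the sign of $\Phi(P*G)$. By iterated expectations, $(P*G)*H=(P*H)*G$. In particular, $G$ is admissible for $P*H$, and Assumption 3 applies to this step as well. All four signs agree. ∎

*Calculation for Example 1.* For $s\ge0$, $D$ given $D+Z=s$ is uniform on $[s-1,1]$. With $x=s-1$, the conditional means of $D$ and $D^3$ are $(1+x)/2$ and $(1+x+x^2+x^3)/4$. The function $q_G$ is odd, and $D+Z$ has density $(2-|s|)/4$. Integration by parts gives
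$$
\mathbb E[q_G'(D+Z)]=\tfrac12\int_0^2q_G(s)\,\mathrm ds=6\cdot\tfrac13-5\cdot\tfrac12=-\tfrac12 .
$$
The values of the margins follow from $A=-7/15$, $B=1$, and (2).

### A.2 Ordering by noise

*Proof of Lemma 2.* Write $P_j=(F_j,q_j)$, with support $[a_j,b_j]$. Shift each dose to have mean zero and each curve so that $q_j(a_j)=0$. This changes neither $A$ nor $B$. Let $D_0\sim F_0$ and $D_1\sim F_1$ be independent, and put
$$
X=D_0+D_1,\qquad \Delta=q_0(D_0)-q_1(D_1).
$$
The law of $X$ is regular. Its support $[a,b]$ contains zero and has length $\ell=b-a$. By hypothesis,
$$
A_*=\operatorname{Cov}(X,\Delta)=A(P_0)-A(P_1)>0,\qquad B_*=\mathbb E[\Delta]=B(P_0)-B(P_1)>0 .
$$
Constants below may depend on $P_0$ and $P_1$, but not on $L$ or $s$.

*Step 1: the error.* For $L\ge2$, let $t=t(z)=(|z|-1)_+$. Let $Z$ be independent of $(D_0,D_1)$, with density
$$
g(z)\propto e^{-z^2/2}(1-t^4)^L=e^{-\varphi(z)},\qquad |z|<2,
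$$
where $\varphi(z)=z^2/2+L\chi(z)$ and $\chi(z)=-\log(1-t^4)$. This density is symmetric, regular, and continuously differentiable on $\mathbb R$. The integral of $e^{-\varphi}$ is at least $2e^{-1/2}>1$, so
$$
g(z)\le e^{-Lt^4}\le1. \tag{A.3}
$$
A density bounded by one has variance at least $1/12$. Hence $\operatorname{Var}(Z)\ge1/12$.

Let $S=Z+X/L$, with support $[s_-,s_+]=[-2+a/L,\,2+b/L]$, and let
$$
r_j(s)=\mathbb E[q_j(D_j)\mid S=s].
$$
For each $j$, $LS$ equals $D_j$ plus the independent error $D_{1-j}+LZ$. Write $\mathbb E_s$ and $\operatorname{Cov}_s$ for moments given $S=s$, which reweight $(D_0,D_1)$ by $g(s-X/L)$. Since $g'$ vanishes wherever $g$ does, for $s\in(s_-,s_+)$,
$$
r_j'(s)=-\operatorname{Cov}_s\{q_j(D_j),\,\varphi'(s-X/L)\}. \tag{A.4}
$$
Also $r_j(s)\to q_j(a_j)=0$ as $s\downarrow s_-$.

*Step 2: the central interval.* Let $0<\delta\le1/4$, $L\ge2\ell/\delta$, and $J=[-1-\delta,1+\delta]$. For $s\in J$ and $x\in[a,b]$, the point $z=s-x/L$ has $t\le2\delta\le1/2$. In this range,
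$$
|\chi'|\le5t^3,\qquad \chi''\ge12t^2,\qquad |\chi'''|\le Ct .
$$
The derivative in $x$ of $\log g(s-x/L)$ is therefore at most $3/(2L)+40\delta^3$ in absolute value. As $\delta\to0$ and $L\to\infty$, the conditional law of $(D_0,D_1)$ converges in total variation to its unconditional law, uniformly over $s\in J$.

Next, $\varphi''\ge1+12Lt^2\ge6\sqrt L\,t$ and $|\varphi'''|\le CLt$. Thus $|(\log\varphi'')'|\le C\sqrt L$, and $\log\varphi''$ varies by at most $CL^{-1/2}$ over an interval of length $\ell/L$. It follows that
$$
\varphi'(s)-\varphi'(s-x/L)=\frac{\varphi''(s)}L\{x+e_s(x)\},\qquad |e_s(x)|\le CL^{-1/2}.
$$
By (A.4),
$$
(r_0-r_1)'(s)=\frac{\varphi''(s)}{L}\operatorname{Cov}_s\{\Delta,\,X+e_s(X)\},
$$
and $\varphi''\ge1$. We can therefore fix $\delta$ so that, for all large $L$ and all $s\in J$,
$$
(r_0-r_1)(s)\ge\frac{B_*}2,\qquad (r_0-r_1)'(s)\ge\frac{A_*}{2L}. \tag{A.5}
$$
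The event $S\notin J$ requires $|Z|>1+\delta/2$. By (A.3),
$$
\Pr(S\notin J)\le2e^{-L\delta^4/16}. \tag{A.6}
$$

*Step 3: a uniform bound on slopes.* We show that $|r_j'|\le C$ on $(s_-,s_+)$. Recall that $\ell/L\le1/8$.

If $|s|\le3/2$, then $|s-X/L|\le13/8$, and $\varphi''\le CL$ in that range. The second argument of the covariance in (A.4) then ranges over an interval of bounded length, which gives the claim.

Now let $s>3/2$. The case $s<-3/2$ is symmetric. Put $y=s_+-s\in(0,1)$ and $w=b-X\in[0,\ell]$. At $z=s-X/L>1$ we have $2-z=y\{1-w/(Ly)\}$ and
$$
g(z)\propto(2-z)_+^L\,\psi(z),\qquad \psi(z)=e^{-z^2/2}(1+t+t^2+t^3)^L .
$$
The first two derivatives of $\log\psi$ are bounded by $CL$ on $(1,3)$. As $X$ ranges over $[a,b]$, $\psi$ therefore varies by a bounded factor and $(\log\psi)'$ varies by a bounded amount. Where $g(z)>0$,
$$
\varphi'(z)=\frac Ly+\xi-(\log\psi)'(z),\qquad \xi=\frac{w}{y^2}\Bigl(1-\frac w{Ly}\Bigr)^{-1}.
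$$
Since $w=(b_0-D_0)+(b_1-D_1)$, we have $|q_j(D_j)-q_j(b_j)|\le Cw$. Hence (A.4) gives
$$
|r_j'(s)|\le C\{1+\mathbb E_s[w\xi]+\mathbb E_s[w]\,\mathbb E_s[\xi]\}. \tag{A.7}
$$

By regularity, for some $l\ge0$ the density of $w$ is at most $Cw^l$ on $[0,\ell]$ and at least $cw^l$ on $[0,\ell/2]$. Up to bounded factors, conditioning on $S=s$ multiplies it by $\{1-w/(Ly)\}_+^L$. Bernoulli's inequality bounds this factor below by $1/2$ for $w\le y\min\{1,\ell\}/2$. The normalizing integral is thus at least $cy^{l+1}$. For $i=1,2$,
$$
\int_0^\infty w^{l+i}\Bigl(1-\frac w{Ly}\Bigr)_+^{L-1}\mathrm dw\le\int_0^\infty w^{l+i}e^{-w/(2y)}\,\mathrm dw\le Cy^{l+i+1}.
$$
Consequently $\mathbb E_s[w]\le Cy$, $\mathbb E_s[\xi]\le C/y$, and $\mathbb E_s[w\xi]\le C$. The right side of (A.7) is bounded. In particular, both errors in Step 1 are admissible.

*Step 4: the increasing extension.* Set $\bar r=r_0-r_1$ on $J$. To the left of $J$, interpolate linearly to $\bar r(s_-)=0$. That interval has length between $3/4$ and $9/8$, so by (A.5) the slope lies between $B_*/3$ and a constant. To the right of $J$, continue with slope one. Then $\bar r$ is uniformly Lipschitz and $\bar r'\ge c/L$ almost everywhere.

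Finally, map $[s_-,s_+]$ affinely onto $[0,1]$, and let $F_L$ be the image of the law of $S$. The interval has length between four and five. Slopes change by a factor in that range, and $F_L$ has variance at least $1/(12\cdot25)$. Together with (A.6), this proves the lemma. ∎

### A.3 The dichotomy

*Proof of Theorem 1.* Call $(P_0,P_1)$ an *inversion* if
$$
A(P_0)>A(P_1),\qquad B(P_0)>B(P_1),\qquad \Phi(P_0)<0<\Phi(P_1).
$$

*An inversion implies (3).* Apply Lemma 2. By Assumption 2 and Lemma 1,
$$
\Phi(F_L,r_0)\le0\le\Phi(F_L,r_1).
$$
The function $\bar r(d)-cd/L$ is nondecreasing, so Assumptions 1 and 2 give
$$
\Phi(F_L,r_1+\bar r)\ge\Phi(F_L,r_1)+c/L\ge c/L .
$$
Consider two populations with dose law $F_L$, with $U=0$, and with common effect curves $r_0/(2K)$ and $(r_1+\bar r)/(2K)$. Both belong to $\mathcal M$, and their summaries differ by at least $c/(2KL)$.

Take $L=c^{-1}\log(4n)$ and use the same doses in both samples. With probability at least $1/2$, all $n$ doses lie in $J$, where the curves agree. Control outcomes are zero in both populations. Inequality (A.1) gives $R_{n,n_0}(\Phi)\ge c/(8KL)$. This proves (3). The two populations share $F_L$ and have no outcome noise, which proves the last statement of the theorem.

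*Without an inversion, $\Phi$ is one of the four summaries.* Multiplying the dose by $\beta>0$ and the curve by $\gamma>0$ sends $(A,B)$ to $(\beta\gamma A,\gamma B)$ and preserves the sign of $\Phi$. A profile whose pair $(A,B)$ lies in an open quadrant can thus be moved to any point of that quadrant.

If $\Phi$ took both strict signs on one open quadrant, we could move the negative profile just above the positive one in both coordinates. That would be an inversion. So on each open quadrant either $\Phi\ge0$ throughout or $\Phi\le0$ throughout. The curves $q(d)=\pm d$ show that $\Phi\ge0$ when $A,B>0$ and $\Phi\le0$ when $A,B<0$.

Fix $P=(F,q)$ and subtract $xd$ from $q(d)$. The new profile has
$$
A=V_F\{\theta(P)-x\},\qquad B=(\mu_F-a)\{\Lambda(P)-x\},\qquad \Phi=\Phi(P)-x .
$$
Taking $x$ below both margins and then above both gives
$$
\min\{\theta(P),\Lambda(P)\}\le\Phi(P)\le\max\{\theta(P),\Lambda(P)\}.
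$$
If $\theta(P)>\Lambda(P)$, every $x$ strictly between them puts the new profile in the quadrant $A>0>B$. If $\Phi\ge0$ on that quadrant, letting $x\uparrow\theta(P)$ gives $\Phi(P)=\theta(P)$. If $\Phi\le0$ there, letting $x\downarrow\Lambda(P)$ gives $\Phi(P)=\Lambda(P)$.

Thus $\Phi$ equals one fixed margin throughout $\{\theta>\Lambda\}$. The quadrant $A<0<B$ gives the same conclusion on $\{\theta<\Lambda\}$. The four combinations are the summaries in (i).

*The upper bound.* On $\mathcal M$, $|A|\le V_F$, $|B|\le\mu_F$, and $\mu_F\ge V_F\ge v$. The treated sample estimates $A$, $V_F$, and $\mu_F$ with mean absolute error $O(n^{-1/2})$. The difference between treated and control means estimates $B$ at that rate when $n_0\ge n$. Apply (A.2) with $m=v$ to each margin, and note that maxima and minima are Lipschitz. This bound also shows that (i) and (ii) exclude each other. ∎

*Proof of Corollary 1.* Example 1 has $\theta\ne\Lambda$. At that profile, neither the maximum nor the minimum is odd in $q$. ∎

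*Proof of Corollary 2.* The estimator of $\theta$ uses no controls. By Theorem 1, it remains to treat $\Lambda$, the maximum, and the minimum.

Let $F$ put mass $\pi$ uniformly on $[0,1/2]$ and mass $1-\pi$ uniformly on $[1/2,1]$. Its variance is at least $1/48$. Take $q(d)=\pm\min\{d,1/2\}$ and $u=\mp1/2$, with no outcome noise. Both populations have $Y=0$ when $D\ge1/2$. As $\pi\to0$ with $n$ fixed, the samples coincide with probability tending to one, while $\theta\to0$ and $\Lambda\to\pm2/3$. By (A.1), each of the three summaries has risk at least $1/3$. ∎

*Proof of Proposition 1.* Suppose $\Phi(F,q)<x<\min\{\theta(F,q),\Lambda(F,q)\}$. Let $P_0$ have dose law $F$ and curve $q(d)-xd$, and let $P_1=(F,0)$. Lemma 2 applies and gives $r_1=0$. As before, $\Phi(F_L,r_0)\le0$. Since $\bar r(d)-cd/L$ is nondecreasing, the sign condition and Assumption 2 give $\Phi(F_L,\bar r)\ge c/L$. The two-point argument in the proof of Theorem 1 yields (3).

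If $\Phi$ exceeds both margins at some profile, apply this case to $-\Phi(F,-q)$. That summary satisfies the same hypotheses. It has the same risk because $\mathcal M$ is symmetric in the sign of $Y$. ∎

## Appendix B Proofs for sharpness and aggregation

### B.1 The continuum of summaries

*Proof of Theorem 2.* Let $N$ and $M$ be the numerator and denominator of (4), and let $m(t)=\mathbb E_{-t}[q(D)]$.

*Properties.* We have $\operatorname{Cov}_{-t}\{D,q(D)\}=-m'(t)$. As $t\to\infty$, the tilted law converges to a point mass at $a$. Hence
$$
\int_0^\infty\operatorname{Var}_{-t}(D)\,\mathrm dt=\mu_F-a,\qquad \int_0^\infty\operatorname{Cov}_{-t}\{D,q(D)\}\,\mathrm dt=B. \tag{B.1}
$$
Moreover,
$$
\operatorname{Cov}_{-t}\{D,q(D)\}=\int_a^b q'(x)\operatorname{Cov}_{-t}(D,\mathbf 1\{D>x\})\,\mathrm dx ,
$$
where the kernel is nonnegative and integrates to $\operatorname{Var}_{-t}(D)$. Thus $N$ and $M$ are finite, $\Phi_\kappa$ is a weighted average of $q'$ with nonnegative weights, and $\Phi_0=\Lambda$. As $\kappa\uparrow1$, $(1-\kappa)N\to A$ and $(1-\kappa)M\to V_F$, so $\Phi_\kappa\to\theta$.

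Shifting the dose changes neither $N$ nor $M$. Multiplying it by $\beta$ multiplies $N$ by $\beta^\kappa$ and $M$ by $\beta^{1+\kappa}$. With linearity in $q$, this gives Assumption 2. For an independent error $Z$, the factor $\mathbb E[e^{-tZ}]$ cancels from $m(t)$. So $N$ is unchanged, which gives Assumption 3.

*Upper bound.* On $\mathcal M$, the tilted density is at least $e^{-t}$ times the original. Hence $\operatorname{Var}_{-t}(D)\ge e^{-t}v$ and $M\ge v/e$. Also $|N|\le M$.

Truncate both integrals at $t_n=\tfrac14\log n$. By (B.1), each changes by at most $t_n^{-\kappa}$. For a bounded function $\zeta$ of $(D,Y)$, the sample tilted mean has error
$$
\frac{\sum_ie^{-tD_i}\{\zeta_i-\mathbb E_{-t}[\zeta]\}}{\sum_ie^{-tD_i}} .
$$
The numerator has mean zero and the denominator is at least $ne^{-t}$, so the mean absolute error is at most $Ce^tn^{-1/2}$. The same bound follows for the sample versions of $\operatorname{Var}_{-t}(D)$ and $\operatorname{Cov}_{-t}(D,Y)=\operatorname{Cov}_{-t}\{D,q(D)\}$. Integration over $[0,t_n]$ gives an error of order $n^{-1/4}t_n^{1-\kappa}$. Inequality (A.2) yields the upper bound.

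*Lower bound.* Let $L=16\log n$, and let $F$ have density proportional to $\exp\{-L(1/2-d)_+^2\}$ on $[0,1]$. This law is regular. Its density is at most two, so its variance is at least $1/48$. It gives mass at most $1/(2n)$ to $[0,1/4]$.

Compare the zero curve with $q(d)=(1/8-|d-1/8|)_+$, taking $U=0$ and no outcome noise. The samples coincide with probability at least $1/2$. By (A.1), it suffices to show that $|\Phi_\kappa(F,q)|\ge cL^{-\kappa}$.

Since $q\ge0$, we have $m(t)\ge e^{-t}m(0)\ge(1-t)m(0)$. Integration by parts then gives
$$
-N=\kappa\int_0^\infty\{m(t)-m(0)\}\,t^{-1-\kappa}\,\mathrm dt\ \ge\ \kappa\int_1^\infty m(t)\,t^{-1-\kappa}\,\mathrm dt-\frac{m(0)}{1-\kappa},
$$
and $m(0)\le1/n$.

For $t=2Lx$ with $x\in(1/4,1/2)$, the tilted density is proportional to $\exp[-L\{(1/2-d)_+^2+2xd\}]$. The expression in braces has a unique minimum at $d=1/2-x$. Hence $m(2Lx)\to q(1/2-x)>0$ as $L\to\infty$. By Fatou's lemma,
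$$
\liminf_{n\to\infty}L^\kappa(-N)\ge\kappa\,2^{-\kappa}\int_{1/4}^{1/2}q(1/2-x)\,x^{-1-\kappa}\,\mathrm dx>0 .
$$
Finally, $M\le1+1/(1-\kappa)$ by (B.1). This proves the lower bound. ∎

### B.2 Aggregation

*Proof of Proposition 2.* Put $\omega(F)=h(F)/V_F$. The sign of $\Theta_h$ is the sign of $\sum_gp_g\,\omega(F_g)A(P_g)$. If $\omega$ is constant, errors leave this sum unchanged because they preserve each covariance.

Conversely, suppose the sign is never reversed. Take two cohorts with equal shares, the same dose law $F$, and linear curves with $A(P_1)=1$ and $A(P_2)=-x$. Add an error $G$ with $V_G\le\eta V_F$ to the first cohort only. Up to a positive factor, the sum moves from $\omega(F)(1-x)$ to $\omega(F*G)-x\,\omega(F)$. If $\omega(F*G)\ne\omega(F)$, any $x$ strictly between $1$ and $\omega(F*G)/\omega(F)$ reverses the sign. Hence $\omega(F*G)=\omega(F)$ for every such error.

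Let $F$ and $F'$ be regular. By shift invariance we may give both mean zero. Take a uniform error with variance at most $\eta\min\{V_F,V_{F'}\}$. Let $H$ be its $m$-fold convolution, with $\eta V_H\ge\max\{V_F,V_{F'}\}$. Applying the invariance one error at a time gives
$$
\omega(F)=\omega(F*H)=\omega(F*H*F')=\omega(F'*H)=\omega(F').
$$
Thus $\omega$ is constant. ∎
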